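# A subpolynomial approximation for node-connectivity augmentation with sublinear requirements

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Node-Connectivity Augmentation (node-CA) problem we are given a directed or undirected graph on $n$ nodes and requirements $r(u,v)\le k$. We must add as few edges as possible (any edge is allowed, including parallel ones) so that each pair $(u,v)$ has $r(u,v)$ internally disjoint paths. The known approximation ratios are at least linear in $k$: Kortsarz and Nutov obtained $O(k\log n)$, and Nutov obtained $O(k\log^2k)$ for undirected graphs.

For $k\le n/2$ we give a deterministic algorithm with ratio $O(k^{c/\log^*(n/k)}\log n)$, where $c$ is an absolute constant. This is $O(k^{o(1)}\log n)$ whenever $k=o(n)$. For fixed $0<\gamma<1$ and $k\le n/2^{\log^\gamma n}$, the same algorithm has ratio $2^{O(\log^{1-\gamma}n\,\log\log n)}$. We prove that the exponent $1-\gamma$ cannot be lowered unless NP has quasi-polynomial time algorithms. For unrestricted $k$ we give a randomized $O(\sqrt k\log n)$-approximation. All the results hold for both directed and undirected graphs.

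## 1. Introduction and preliminaries

### 1.1. The problem and our results

For distinct nodes $u,v$ of a graph $G$, let $\lambda_G(u,v)$ be the largest number of $uv$-paths that pairwise share no edge and no internal node. We study the following problem.

**Node-Connectivity Augmentation (node-CA):**

*Instance:* A directed or undirected graph $G_0=(V,E_0)$ and nonnegative integers $r(u,v)$ for the pairs of distinct nodes.

*Objective:* Find a smallest multiset $F$ of new edges on $V$ such that $\lambda_{G_0+F}(u,v)\ge r(u,v)$ for every pair.

Put $n=|V|$ and $k=\max r(u,v)$. Kortsarz and Nutov [13] treated the more general $S$-connectivity version, in which the paths may share nodes outside a given set $S$. Their theorem gives ratio $O(\log n)$ for $S\ne V$, which is optimal up to a constant factor. For $S=V$, which is node-CA, it gives $O(k\log n)$. We improve this second part.

**Theorem 1.** *There is an absolute constant $c$ such that directed and undirected node-CA admit the following approximation ratios:*

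*(i) $O\big(k^{c/\log^*(n/k)}\log n\big)$ for $k\le n/2$;*

*(ii) $O\big((2q)^{cq}\log n\big)$ for $k\le n/2$, where $q=\log n/\log(n/k)$;*

*(iii) $O(\sqrt k\log n)$ for all $k$.*

*One deterministic polynomial time algorithm achieves both (i) and (ii). The algorithm for (iii) is randomized; it always achieves the ratio, and its expected running time is polynomial.*

By (i), for every $\varepsilon>0$ there is $\delta>0$ such that the ratio is $O(k^\varepsilon\log n)$ on all instances with $k\le\delta n$. The next theorem shows that a polylogarithmic ratio for all $k=o(n)$ is unlikely.

**Theorem 2.** *Fix $0<\gamma<1$ and $0<\varepsilon<1-\gamma$. Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{\mathrm{polylog}(n)})$, neither directed nor undirected node-CA with $k\le n/2^{\log^\gamma n}$ can be approximated within $2^{\log^{1-\gamma-\varepsilon}n}$.*

On these instances $q\le\log^{1-\gamma}n$, so Theorem 1(ii) gives ratio $2^{O(\log^{1-\gamma}n\,\log\log n)}$. Thus $1-\gamma$ is the correct exponent for every fixed $0<\gamma<1$.

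The algorithm of [13] routes all new edges through one auxiliary node. Simulating that node by $k$ real nodes causes the factor $k$. We use a *relay* instead: a pair of nodes $(w,w')$ such that a new path can enter the graph at $w$ and, after the old paths are rerouted, leave it at $w'$. Our main lemma says that when $n/k$ is large, one relay works for many demand pairs at once. To prove it, we represent the paths of each pair by a nearly perfect matching and bound the entropy of a random alternating walk.

### 1.2. Related work

Frank [6] solved undirected edge-connectivity augmentation in polynomial time. He also showed that the directed problem contains Set-Cover already for $k=1$. Hence the factor $\log n$ in Theorem 1 is needed for directed graphs, unless P = NP.

For undirected node-CA, Nutov [17] gave ratio $O(k\log^2k)$, and $O(\log^2k)$ for rooted requirements. Kortsarz and Nutov [14] extended the polylogarithmic ratios to weighted instances in which the edges of positive cost form a star. For undirected graphs with arbitrary costs, Chuzhoy and Khanna [4] gave ratio $O(k^3\log n)$. On the negative side, Nutov [16] proved that node-CA with $k=\Theta(n)$ has no $2^{\log^{1-\varepsilon}n}$-approximation, under the assumption of Theorem 2.

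Uniform requirements are much better understood. Frank and Jordán [7] solved the directed problem, and Végh [21] solved undirected augmentation by one. Recent results include fixed-parameter tractability [10] and constant ratios for minimum-cost augmentation [2]. These results do not cover arbitrary pairwise requirements.

### 1.3. Comparison to related work

To our knowledge, the best published ratios for node-CA with arbitrary requirements are those of [13] and [17]. Theorem 1 lowers the exponent of $k$ from $1$ to $1/2$ in general, and to $o(1)$ when $k=o(n)$. The bound of [17] remains better for undirected instances with $k\log^2k=o(\log n)$. Theorem 2 extends the hardness of [16] to sublinear requirements. We do not know whether $\log^*$ can be replaced by $\log$ in Theorem 1(i).

Several ingredients come from earlier work.

* The separate treatment of tails and heads of new edges, through minimal tight sets, is from [13]. Charging a round to the optimum divided by the deficiency goes back to [9].
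* Inequality (2) below is the one behind the entropic Ruzsa triangle inequality [19]. We use it in analogy with the fact that small tripling in a group controls all short products [20].
* Combining LP sampling with uniform sampling, as we do for (iii), is familiar from directed spanners [3].
* Theorem 2 uses the common-neighbor device of [12,16]. We add to it a grid with nearly orthogonal directions, adapted from the Ruzsa–Szemerédi graphs of [5,8].

### 1.4. Notation and preliminaries

New edges are called *links*, and $\mathsf{opt}$ is the optimal number of links. If a construction produces a loop, the loop is discarded. Logarithms are to base 2, and $\log^*x$ is the number of times the logarithm must be applied to $x$ to reach a value at most 1. We write $H(\cdot\mid\cdot)$ for conditional entropy and $I(\cdot\,;\cdot)$ for mutual information.

An undirected instance becomes a directed one if each edge and each requirement is taken in both directions. This preserves $n$ and $k$ and at most doubles the optimum. A directed solution remains feasible when directions are ignored (cf. [13, Proposition 2.2]). So it suffices to prove Theorem 1 for directed graphs and Theorem 2 for undirected graphs.

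## 2. Proof of Theorem 1

Let $G$ be a directed graph on $V$. A *$(u,v)$-partition* is a partition $(X,Q,Y)$ of $V$ with $u\in X$ and $v\in Y$ in which every edge from $X$ to $Y$ is a copy of $uv$. It is *tight* if $|Q|$ is minimum. A link *covers* it if the link goes from $X$ to $Y$.

Fix a maximum family $\mathcal P_{uv}$ of internally disjoint $uv$-paths of length at least two. By Menger's theorem, $|Q|=|\mathcal P_{uv}|$ for a tight partition. Moreover, $\lambda_G(u,v)$ equals $|\mathcal P_{uv}|$ plus the number of copies of $uv$. We need the following standard consequences.

**Proposition 2.1.**

*(a) In a tight partition, $Q$ consists of one node from each path of $\mathcal P_{uv}$. The earlier nodes of that path lie in $X$ and the later ones in $Y$. In particular, $X$ determines the partition.*

*(b) Among the tight partitions there is a smallest first part $X_{uv}$, contained in all first parts, and likewise a smallest last part $Y_{uv}$. Both can be computed in polynomial time.*

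*(c) A link set $F$ increases $\lambda(u,v)$ if and only if it covers all tight partitions. If it does not, the tight partitions of $G+F$ are those of $G$ that $F$ leaves uncovered. The increase is at most the number of links of $F$ covering any one tight partition.*

**Proof.** Each path of $\mathcal P_{uv}$ must visit $Q$ whenever it passes from $X$ to $Y$, and $|Q|=|\mathcal P_{uv}|$. This gives (a).

For two tight partitions, the pairs $(X\cap X',Y\cup Y')$ and $(X\cup X',Y\cap Y')$ are the outer parts of $(u,v)$-partitions. Their middle parts have total size $|Q|+|Q'|$, so both are tight. The extreme partitions are found by a maximum flow computation. This gives (b).

An uncovered tight partition certifies that $\lambda(u,v)$ has not changed. Conversely, if $\lambda(u,v)$ has not changed, then $F$ contains no copy of $uv$, and every tight partition of $G+F$ is tight in $G$ and uncovered. Finally, every $uv$-path of $G+F$ uses a node of $Q$ or an edge from $X$ to $Y$, which bounds the increase. ∎

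An ordered pair $(w,w')$ of nodes, possibly equal, is a **relay** for $(u,v)$ if every tight $(u,v)$-partition has $w\in Y$ or $w'\in X$. Proposition 2.1 immediately gives the following.

**Corollary 2.2.** *If $(w,w')$ is a relay for $(u,v)$, $a\in X_{uv}$ and $b\in Y_{uv}$, then adding $aw$ and $w'b$ increases $\lambda(u,v)$. Also, $(w,w')$ is a relay if and only if adding $uw$ and $w'v$ increases $\lambda(u,v)$, so relays can be recognized in polynomial time.*

Our algorithms add links in rounds, and $G$ denotes the current graph. The *deficiency* of a pair $i=(u,v)$ is $\operatorname{def}(i)=\max\{r(u,v)-\lambda_G(u,v),0\}$. We write $X_i,Y_i$ for $X_{uv},Y_{uv}$. If initially $\operatorname{def}(i)>n$, then every solution contains at least $\operatorname{def}(i)-n$ copies of $uv$. We add these forced links in advance, so that all deficiencies are at most $n$.

Let $D$ be the set of pairs with positive deficiency, and define
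$$\Phi=\sum_{i\in D}2^{\operatorname{def}(i)},\qquad \mu(i)=2^{\operatorname{def}(i)}/\Phi\quad(i\in D).$$
Let $d$ be the largest integer such that the pairs of deficiency at least $d$ have $\mu$-measure at least $1/2$. Call these pairs *heavy*. The pairs of deficiency at most $d$ have measure more than $1/2$, so $n^22^d>\Phi/2$. Hence
$$\max\{1,\ \log\Phi-2\log n-1\}\le d\le\mathsf{opt}.\tag{1}$$

Theorem 1 follows from three lemmas.

**Lemma 2.3.** *Let $k\le n/2$. For every probability distribution on $D$, some $(w,w')$ is a relay for a set of pairs of probability at least $1/h$, where*
$$h=O\big(\min\{n,\ k^{c/\log^*(n/k)},\ (2q)^{cq}\}\big).$$

**Lemma 2.4.** *Given a nonempty set $J$ of heavy pairs, one can find in polynomial time node sets $A,B$, each of size at most $3\,\mathsf{opt}/d$, such that the pairs $i\in J$ with $A\cap X_i\ne\emptyset$ and $B\cap Y_i\neq\emptyset$ have measure at least $\mu(J)/2$.*

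**Lemma 2.5.** *One can find in expected polynomial time $O(\sqrt n)\cdot\mathsf{opt}/d$ links that increase the connectivity of a set of pairs of measure at least $1/4$.*

The algorithm for (i) and (ii) repeats the following round while $D\neq\emptyset$.

1. Try all $(w,w')$, and choose one that maximizes the measure of the set $J$ of heavy pairs for which it is a relay.
2. Compute $A$ and $B$ for $J$ by Lemma 2.4.
3. Add the links $aw$ for $a\in A$ and $w'b$ for $b\in B$.

Apply Lemma 2.3 to $\mu$ conditioned on the heavy pairs. It gives $\mu(J)\ge1/(2h)$. By Corollary 2.2, the round increases the connectivity of pairs of measure at least $1/(4h)$, and it uses at most $6\,\mathsf{opt}/d$ links.

In general, suppose that each round uses at most $C\cdot\mathsf{opt}/d$ links and increases the connectivity of pairs of measure at least $p$. Then each round multiplies $\Phi$ by at most $1-p/2$. For each integer $t$, at most $\lceil2/p\rceil$ rounds therefore start with $2^t\le\Phi<2^{t+1}$. Since $\Phi\le n^22^n$, there are $O(n/p)$ rounds. By (1), the total number of links is at most
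$$\Big\lceil\frac2p\Big\rceil\sum_{1\le t\le n+2\log n}\frac{C\cdot\mathsf{opt}}{\max\{1,t-2\log n-1\}}=O\Big(\frac Cp\log n\Big)\cdot\mathsf{opt}.$$

For our algorithm this is $O(h\log n)\cdot\mathsf{opt}$, which proves (i) and (ii). Using Lemma 2.5 in each round instead gives ratio $O(\sqrt n\log n)$. This proves (iii) when $n/k$ is at most a suitably large constant. For larger $n/k$ the exponent in (i) is at most $1/2$, so (iii) follows from (i). It remains to prove the lemmas.

**Proof of Lemma 2.4.** Let $F^*$ be an optimal solution for $G_0$. Since $G+F^*$ meets the requirements, Proposition 2.1(c) shows that $F^*$ covers each tight partition of each heavy pair at least $d$ times. In particular, at least $d$ links of $F^*$ have their tail in $X_i$.

By averaging, for every set of heavy pairs some node lies in $X_i$ for at least a $d/\mathsf{opt}$ fraction of that set, by measure. Choose nodes greedily until the pairs of $J$ whose sets $X_i$ are not hit have measure at most $\mu(J)/4$. This takes at most $\lceil(\mathsf{opt}/d)\ln4\rceil\le3\,\mathsf{opt}/d$ nodes, which form $A$. Construct $B$ in the same way from the sets $Y_i$. ∎

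**Proof of Lemma 2.5.** Apply Lemma 2.4 to all heavy pairs. If $|A|\le\sqrt n$, take all links from $A$ to $B$. Otherwise $n\le3\sqrt n\,\mathsf{opt}/d$, so we can afford $O(n)$ links.

Find nonnegative link weights $x$ of minimum total $\tau$ such that every tight partition of every heavy pair is covered by weight at least 1. The solution $F^*/d$ shows that $\tau\le\mathsf{opt}/d$, and clearly $1\le\tau\le n^2$. The constraints for $(u,v)$ can be separated by a minimum cut computation: delete the existing copies of $uv$, give the other edges of $G$ infinite capacity, give each link $e$ capacity $x_e$, and give the nodes other than $u,v$ capacity $1+\sum_ex_e$. So $x$ can be found in polynomial time.

Sample $\lceil16\tau\sqrt n\rceil$ links independently from the distribution $x/\tau$. Then sample $3n$ links uniformly from $V\times V$.

Fix a heavy pair $i$, and add the first sample one link at a time, updating $X_i$ and $Y_i$. As long as the connectivity of $i$ is unchanged, the tight partition with first part $X_i$ is also tight in $G$. The next link covers it with probability at least $1/\tau$. When this happens, Proposition 2.1 shows that either the connectivity increases or $X_i$ grows strictly.

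The expected number of links until the connectivity increases or $|X_i|\ge\sqrt n$ is thus at most $\tau\sqrt n$. By Markov's inequality, the first sample fails to achieve this with probability at most $1/16$. The same holds for $Y_i$. If both sets have size at least $\sqrt n$, the second sample contains a link from $X_i$ to $Y_i$ except with probability at most $e^{-3}<1/16$. Such a link increases the connectivity.

So each heavy pair fails with probability at most $3/16$. With probability at least $5/8$, the successful pairs carry at least half of the measure of the heavy pairs. We repeat the sampling until this occurs. ∎

The remainder of the section proves Lemma 2.3. From now on $\mu$ is an arbitrary distribution on $D$.

A *matching* is a subset of $V\times V$ whose members have distinct first coordinates and distinct second coordinates. Given matchings $M_i$, $i\in D$, let $M_*$ be their union. Write $y\leadsto_i z$ if there are $(z_0,y_0),\dots,(z_m,y_m)\in M_i$, with $m\ge0$, such that
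$$y_0=y,\qquad z_m=z,\qquad (z_t,y_{t+1})\in M_*\quad(0\le t<m).$$

For $i=(u,v)\in D$, let $M_i$ consist of:

* the edges $(z,y)$ of the paths of $\mathcal P_{uv}$ that have both ends outside $\{u,v\}$;
* the pairs $(z,z)$, where $z\notin\{u,v\}$ lies on none of these paths.

This is a matching of size $n-2-|\mathcal P_{uv}|\ge n-k-1\ge n-2k$.

**Proposition 2.6.** *For these matchings, if $y\leadsto_i z$ then $(y,z)$ is a relay for $i$.*

**Proof.** Let $(X,Q,Y)$ be tight for $i=(u,v)$, with $y_0\notin Y$. We must show that $z_m\in X$.

Suppose that $y_t\notin Y$. If $z_t=y_t$ lies on no path of $\mathcal P_{uv}$, then it is not in $Q$, so it is in $X$. Otherwise $z_t$ precedes $y_t$ on a path, and $z_t\in X$ by Proposition 2.1(a). For $t<m$, either $y_{t+1}=z_t$ or $z_ty_{t+1}$ is an edge of $G$. As $z_t\ne u$, in both cases $y_{t+1}\notin Y$. The claim follows by induction. ∎

The next two lemmas concern arbitrary matchings $M_i$ on $V$, each of size at least $(1-1/L)n$. Put
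$$p=\max_{y,z\in V}\ \mu\{i:y\leadsto_i z\}.$$

**Lemma 2.7.** *Let $m_1=1$ and $m_{t+1}=m_t3^{4m_t+2}$. If $R\ge1$ is an integer and $L\ge6m_R$, then $p\ge n^{-4/R}/4$.*

**Lemma 2.8.** *If $b\ge2$ and $L\ge8n^{1/(b-1)}$, then $p\ge(6b)^{-b}/8$.*

**Proof of Lemma 2.3.** The pair $(v,v)$ is a relay for every $(u,v)$, so we may always take $h\le n$. If $n/k<256$, this implies the other two bounds for $c\ge8$, since then $\log^*(n/k)\le4$ and $n<2^{8q}$.

Let $n/k\ge256$ and $L=n/(2k)$. By Proposition 2.6 we may take $h\le1/p$. Since $L/8\ge\sqrt{n/k}=n^{1/(2q)}$, Lemma 2.8 with $b=2q+1$ gives $1/p\le(2q)^{O(q)}$.

If $k\le\sqrt n$, then $q\le2$ and this bound is a constant. Otherwise apply Lemma 2.7 with the largest admissible $R$. Since $m_{t+1}\le2^{2^{m_t}}$ for $t\ge2$, we have $R=\Omega(\log^*(n/k))$. The lemma gives $1/p\le4n^{4/R}\le4k^{8/R}$. ∎

**Proof of Lemma 2.7.** We construct a random walk that witnesses $y\leadsto_iz$ with probability at least $1/2$, but whose two ends carry little information about $i$.

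For any random variables $U_1,U_2,U_3$, expanding $H(U_2,U_3\mid U_1)$ in two ways gives
$$H(U_3\mid U_1)\le H(U_2\mid U_1)+H(U_3\mid U_2)-H(U_2\mid U_1,U_3).\tag{2}$$
For a doubly stochastic matrix $P$, let $H(P)$ be the average entropy of its rows. If $x$ is uniform on $V$ and $x'$ is drawn from row $x$ of $P$, then $x'$ is uniform and
$$H(x'\mid x)=H(x\mid x')=H(P)=\log n-I(x;x').$$

Extend each $M_i$ to a permutation $\pi_i$ of $V$, so that $\pi_i(z)=y$ for $(z,y)\in M_i$. Let $\Pi_i$ be the matrix with ones in the positions $(z,\pi_i(z))$, and set
$$W=\sum_j\mu(j)\Pi_j,\qquad P_i=\Pi_i^{\mathsf T}W,\qquad a_s=\sum_i\mu(i)H(P_i^s).$$
The matrices $W$ and $P_i$ are doubly stochastic. By data processing, each $H(P_i^s)$ is nondecreasing in $s$. Hence so is $a_s$, and $0\le a_s\le\log n$.

Fix $m\ge1$. Choose $y_0$ uniformly from $V$ and $i,j_0,\dots,j_{m-1}$ from $\mu$, all independently. Define the walk $y_0,z_0,y_1,\dots,y_m,z_m$ by
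$$z_t=\pi_i^{-1}(y_t),\qquad y_{t+1}=\pi_{j_t}(z_t).$$
Each term is uniform, even given all the indices. Hence each of the $2m+1$ pairs $(z_t,y_t)$ and $(z_t,y_{t+1})$ is distributed as $(z,y)$, where $z$ is uniform and $y$ is drawn from row $z$ of $W$. Also $H(z_m\mid y_0,i)=a_m$.

We claim that for every integer $s\ge1$,
$$H(z_m\mid y_0)\le a_s+(4m+2)(a_{3s}-a_s).\tag{3}$$

Fix a nonrandom index $g\in D$. Write $P=P_g$, $h_t=H(P^t)$ and $\Delta=h_{3s}-h_s$. Give each term of the walk a noisy copy: draw $\hat y_t$ from row $y_t$ of $P^s$, and draw $\hat z_t$ from row $\pi_g(z_t)$ of $P^s$. These draws are independent given the walk. Every copy is uniform, and its entropy given the walk and all the other copies is $h_s$.

Consider two consecutive terms $z,y$ of the walk, in either order, and let $x=\pi_g(z)$. Given $x$, the node $y$ is distributed as row $x$ of $P$. So, given $x$, the copies $\hat z$ and $\hat y$ are independent and are distributed as row $x$ of $P^s$ and of $P^{s+1}$, respectively.

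Draw $x'$ from *column* $x$ of $P^s$, independently of everything else given $x$. Then $x'$ is uniform, and given $x'$ the node $x$ is distributed as row $x'$ of $P^s$. Consequently
$$H(x'\mid\hat z)=h_{2s},\qquad H(\hat y\mid x')=h_{2s+1},\qquad H(x'\mid\hat z,\hat y)\ge H(x'\mid x)=h_s.$$
Since both copies are uniform and $2s+1\le3s$, inequality (2) yields
$$H(\hat z\mid\hat y)=H(\hat y\mid\hat z)\le h_{2s}+h_{2s+1}-h_s\le h_s+2\Delta.$$

List the copies in the order of the walk as $c_0,\dots,c_{2m+1}$. For $1\le t\le2m$ we have $H(c_t\mid c_0,c_{t+1})\ge h_s$, so (2) gives
$$H(c_{t+1}\mid c_0)\le H(c_t\mid c_0)+2\Delta.$$
This step does not require the walk to be a Markov chain. It follows that $H(\hat z_m\mid\hat y_0)\le h_s+(4m+2)\Delta$.

By data processing, $I(\hat y_0;\hat z_m)\le I(y_0;z_m)$. All four variables are uniform, so $H(z_m\mid y_0)\le H(\hat z_m\mid\hat y_0)$. Averaging the resulting bound over $g$ with weights $\mu(g)$ proves (3).

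We now choose $m$ and $s$. Put $\xi=(\log n)/R$. Some $t\le R$ satisfies $a_{m_{t+1}}-a_{m_t}\le\xi$; let $m=m_t$. The $4m+2$ differences $a_{3s}-a_s$ with $s=m,3m,\dots,3^{4m+1}m$ sum to at most $\xi$. Take $s$ with the smallest difference. Since $i$ and $y_0$ are independent, (3) gives
$$I\big(i;(y_0,z_m)\big)=H(z_m\mid y_0)-a_m\le(a_s-a_m)+\xi\le2\xi.$$

Each of the events $(z_t,y_t)\notin M_i$ and $(z_t,y_{t+1})\notin M_{j_t}$ has probability at most $1/L$. So the event $y_0\leadsto_iz_m$ has probability $p_1\ge1-(2m+1)/L\ge1/2$. If $i$ is replaced by an independent sample from $\mu$, the event has probability $p_2\le p$.

Mutual information is the relative entropy between these two joint distributions. Applying data processing to the indicator of the event, we obtain
$$2\xi\ge p_1\log\frac{p_1}{p_2}+(1-p_1)\log\frac{1-p_1}{1-p_2}\ge\frac12\log\frac1p-1.$$
Thus $p\ge2^{-4\xi-2}=n^{-4/R}/4$. ∎

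**Proof of Lemma 2.8.** A *block* is a pair $B=(Z,Z')$ of subsets of $V$ of the same positive size, denoted $|B|$. Its *loss* and *loss rate* are
$$\ell(B)=\sum_j\mu(j)\big(|B|-|M_j\cap(Z\times Z')|\big),\qquad\rho(B)=\ell(B)/|B|.$$
Let $\alpha=1/(b-1)$, and choose $B=(Z,Z')$ minimizing $(\rho(B)+1/L)|B|^\alpha$. Write $N=|B|$ and $\rho=\rho(B)$. Comparison with $(V,V)$ gives $\rho\le2n^\alpha/L\le1/4$.

By Markov's inequality, the indices $i$ with $|M_i\cap(Z\times Z')|\ge(1-2\rho)N$ have measure at least $1/2$. Fix such an $i$. It suffices to show that $y\leadsto_iz$ holds for at least $(6b)^{-b}N^2/4$ pairs $(y,z)\in Z'\times Z$, since averaging over the $N^2$ pairs then proves the lemma.

Let $T_0=M_i\cap(Z\times Z')$, so $|T_0|\ge N/2$. Regard each nonempty $T\subseteq T_0$ as the block formed by its first and its second coordinates. Passing from $B$ to $T_0$ lowers the size by $N-|T_0|$ and removes at most twice that many members of each matching. Therefore
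$$\ell(T_0)\le\ell(B)+N-|T_0|\le3\rho N\le6\rho|T_0|.\tag{4}$$

Form a digraph on $T_0$, with an arc from $(z,y)$ to $(z',y')$ whenever $(z,y')\in M_*$. For $f=(z,y)\in T$, let $\omega_T(f)$ be the measure of the indices $j$ for which $M_j$ does not match $z$ to a second coordinate of $T$. If $C\subseteq T$ is nonempty and no arc goes from $C$ to $T-C$, then
$$\ell(C)=\sum_{f\in C}\omega_T(f)\le\ell(T).\tag{5}$$
Counting unmatched second coordinates instead, we also get $\ell(C)\le\ell(T)$ if no arc goes from $T-C$ to $C$.

Let $e(T)$ count the ordered pairs $(f,f')$, including those with $f=f'$, such that $f$ reaches $f'$ in the subgraph induced by $T$. Among the nonempty $T\subseteq T_0$ with $\ell(T)\le\ell(T_0)$, choose one minimizing $e(T)/|T|^b$. Put $\theta=b\,e(T)/|T|$.

We claim that within $T$ every element reaches at most $\theta$ elements and is reached by at most $\theta$ elements. Let $K$ be the set of elements that reach more than $\theta$ elements. Then $K\ne T$, and no arc goes from $T-K$ to $K$. So $\ell(T-K)\le\ell(T)$. If $K\neq\emptyset$, Bernoulli's inequality gives
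$$e(T-K)<e(T)-\theta|K|=e(T)\Big(1-\frac{b|K|}{|T|}\Big)\le e(T)\Big(\frac{|T-K|}{|T|}\Big)^b,$$
contrary to the choice of $T$. The other half of the claim is symmetric.

Let $C_f$ be the set reached from $f$ within $T$. We have $\sum_f|C_f|=e(T)$. By (5) and the claim, $\sum_f\ell(C_f)\le\theta\,\ell(T)$. Put $\sigma=|T|/|T_0|$ and $\eta=e(T_0)/|T_0|^2$. Using (4), we find an $f$ with
$$\rho(C_f)\le\frac{\theta\,\ell(T)}{e(T)}=\frac{b\,\ell(T)}{|T|}\le\frac{6b\rho}{\sigma}.$$
The choice of $T$ gives $e(T)\le\sigma^be(T_0)$, and hence $|C_f|\le\theta\le b\eta\sigma^{b-1}N$. Comparing the block $C_f$ with $B$, we get
$$1\le\frac{\rho(C_f)+1/L}{\rho+1/L}\Big(\frac{|C_f|}N\Big)^\alpha\le\frac{6b}\sigma\big(b\eta\sigma^{b-1}\big)^\alpha=6b\,(b\eta)^\alpha.$$

Thus $\eta\ge(6b)^{-b}$, and $e(T_0)\ge(6b)^{-b}N^2/4$. If $(z,y)$ reaches $(z',y')$ in $T_0$, then $y\leadsto_iz'$. Since $T_0$ is a matching, different reachable pairs give different pairs $(y,z')$. ∎

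This completes the proof of Theorem 1.

## 3. Proof of Theorem 2

We reduce from the following problem.

**Min-Rep:**

*Instance:* A bipartite graph $(A\cup B,E_1)$ on $N$ nodes, with $A$ and $B$ each partitioned into groups. A *superedge* is a pair of groups $\alpha\subseteq A$, $\beta\subseteq B$ joined by an edge.

*Objective:* Find a smallest *cover*, that is, a node set containing both ends of some edge between $\alpha$ and $\beta$ for every superedge $(\alpha,\beta)$.

An instance has the *star property* if every node of $A$ has at most one neighbor in each group of $B$. The next statement is the standard consequence of parallel repetition [18]; see [1,11,12].

**Theorem 3.1.** *For every fixed $\varepsilon'>0$, no quasi-polynomial time algorithm approximates Min-Rep with the star property within $2^{\log^{1-\varepsilon'}N}$, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{\mathrm{polylog}(n)})$.*

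To make $k/n$ small we must add many nodes without creating useful relays. We take these nodes from a grid.

Let the index set $D$ contain $4N^2$ indices for each superedge, so $|D|\le4N^4$. Put $m=\lceil200\ln(8N^4)\rceil+1$. Choose vectors $g_i\in\{-1,1\}^m$, $i\in D$, with
$$|\langle g_i,g_j\rangle|\le m/10\qquad(i\ne j).$$
By Hoeffding's inequality, each chosen vector excludes at most a $2e^{-m/200}$ fraction of the cube. So a greedy search finds the vectors in time polynomial in $N$.

For an integer $K\ge2$, let $U=\{1,\dots,K\}^m$. An *$i$-line* is a maximal progression $x,x+g_i,x+2g_i,\dots$ in $U$. For each $i$ the $i$-lines partition $U$, and their number is $\nu=K^m-(K-1)^m\le mK^{m-1}$.

Let $V_1$ consist of $A\cup B$, a node $s_\alpha$ for every group $\alpha$ on either side, and nodes $u_i,v_i$ for $i\in D$. For an index $i$ of the superedge $(\alpha,\beta)$, define
$$A_i=\alpha\cup\{s_\alpha,u_i\},\qquad B_i=\beta\cup\{s_\beta,v_i\},\qquad Q_i=V_1-(A_i\cup B_i).$$

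The simple undirected graph $G_0$ has node set $V_1\cup U$. It contains $E_1$, and an edge between every two points of $U$ that differ by some $g_j$. For each index $i$ of each superedge $(\alpha,\beta)$, it also contains:

* the edges $u_is_\alpha$ and $v_is_\beta$;
* edges joining both $u_i$ and $v_i$ to every node of $Q_i$;
* edges joining $u_i$ to the first node, and $v_i$ to the last node, of every $i$-line.

The positive requirements are $r(u_i,v_i)=|Q_i|+\nu+1$.

**Lemma 3.2.** *Every cover $C$ yields a feasible link set of size $|C|$. Every feasible link set $F$ yields, in polynomial time, a cover of size at most $4|F|$.*

The proof uses the following property of the grid.

**Proposition 3.3.** *Let $T\subseteq U$. For all but at most $|T|^2$ indices $i$, there is a partition $(X,Q,Y)$ of $U$ such that $T\subseteq Q$, $|Q|=\nu$, and $G_0$ has no edge between $X\cup\{u_i\}$ and $Y\cup\{v_i\}$.*

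**Proof.** Let $e_i=g_i/\sqrt m$. For a given $i$, write $z^\parallel=\langle z,e_i\rangle$ and $z^\perp=z-z^\parallel e_i$. Two distinct points of $T$ *spoil* $i$ if their difference $z$ satisfies $|z^\parallel|>0.9\|z^\perp\|$. In that case
$$\langle z,e_i\rangle^2>\tfrac{0.81}{1.81}\|z\|^2>0.4\|z\|^2.$$
The Gram matrix of any three of the vectors $e_i$ has largest eigenvalue at most $1.2$. So their squared inner products with $z$ sum to at most $1.2\|z\|^2$. Hence two points spoil at most two indices, and at most $|T|^2$ indices are spoiled in all.

Let $i$ be unspoiled. Using McShane's extension formula [15], put
$$\psi(x)=\min_{y\in T}\big(y^\parallel+0.9\|(x-y)^\perp\|\big),\qquad\varphi(x)=\frac{x^\parallel-\psi(x)}{\sqrt m},$$
with $\psi=0$ if $T=\emptyset$. Since $i$ is unspoiled, $\varphi=0$ on $T$. The function $\psi$ is $0.9$-Lipschitz and invariant under translation by $g_i$. Therefore
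$$\varphi(x+g_i)=\varphi(x)+1,\qquad|\varphi(x+g_j)-\varphi(x)|\le0.1+0.9=1\quad(j\ne i).$$

Form $Q$ by selecting one node from each $i$-line. Select the node with $0\le\varphi<1$ if there is one. Otherwise, either $\varphi<0$ on the whole line and we select its last node, or $\varphi\ge1$ on the whole line and we select its first node. Let $X$ be the set of unselected nodes with $\varphi<0$, and $Y$ the set of those with $\varphi\ge1$.

Then $T\subseteq Q$ and $|Q|=\nu$. No edge joins $X$ to $Y$, because $\varphi$ changes by at most 1 along an edge. Finally, no line starts in $Y$ or ends in $X$. ∎

**Proof of Lemma 3.2.** Given a cover, link each of its nodes to the node representing its group. The pair $(u_i,v_i)$ has $|Q_i|$ paths through $Q_i$ and $\nu$ paths along the $i$-lines. It has one more path $u_i,s_\alpha,a,b,s_\beta,v_i$, where $ab$ is an edge between $\alpha$ and $\beta$ with both ends in the cover. These paths are internally disjoint.

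Conversely, let $F$ be feasible. If $|F|\ge N$, return $A\cup B$. Otherwise let $T$ be the set of ends of links in $U$, and let $C$ be the set of ends of links in $A\cup B$. Since $|T|^2<4N^2$, each superedge $(\alpha,\beta)$ has an index $i$ with a partition $(X,Q,Y)$ as in Proposition 3.3.

We have $|Q_i\cup Q|=r(u_i,v_i)-1$, so $G_0+F$ has a simple $u_iv_i$-path avoiding $Q_i\cup Q$. After these nodes are deleted, $X$ has no outside neighbor other than $u_i$, and $Y$ has none other than $v_i$. The path therefore lies within $A_i\cup B_i$.

Suppose that no link joins $A_i$ to $B_i$. Then the path can pass between these two sets only along edges of $E_1$. So some maximal subpath of $E_1$-edges has one end $a\in\alpha$ and the other end $b\in\beta$. Within $A_i\cup B_i$, the only edges of $G_0$ at $a$ and $b$ are those of $E_1$. The path thus continues from both ends along links, and $a,b\in C$. By the star property, the graph between $\alpha$ and $\beta$ is a union of disjoint stars centered in $\beta$, apart from isolated nodes. Hence $ab\in E_1$, and $C$ covers $(\alpha,\beta)$.

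A link joining $A_i$ to $B_i$ determines the superedge $(\alpha,\beta)$. So $C$ fails to cover at most $|F|$ superedges. Adding two nodes for each of them gives a cover of size at most $|C|+2|F|\le4|F|$. ∎

It remains to choose $K$. Take a rational constant $a>\gamma/(1-\gamma)$ close enough to this value that $(1+a)(1-\gamma-\varepsilon)<1$. Let $K=2^{\lceil\log^aN\rceil}$. For large $N$ we have $|V_1|=O(N^4)$ and $|V_1|<K^{m-1}$. Hence $K^m\le n\le2K^m$ and $k\le2mK^{m-1}$. Since $a>(1+a)\gamma$, for large $N$ this gives
$$\log n=\Theta(\log^{1+a}N),\qquad\log(n/k)\ge\log^aN-O(\log\log N)\ge\log^\gamma n.$$

The instance therefore satisfies $k\le n/2^{\log^\gamma n}$, and it is built in quasi-polynomial time. By Lemma 3.2, a ratio of $O(2^{\log^{1-\gamma-\varepsilon}n})$ on such instances would give a quasi-polynomial time algorithm for Min-Rep with the star property, with ratio
$$2^{O\left((\log N)^{(1+a)(1-\gamma-\varepsilon)}\right)}.$$
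The exponent of $\log N$ is less than 1, so Theorem 3.1 applies. This completes the proof of Theorem 2.
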